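# Federated Linear Bandits with a Shared Unobserved Context: Optimal Regret and the Need for Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ heterogeneous agents who learn a $D$-dimensional linear reward model through a central server, while an unobserved context perturbs their rewards in every round. A context such as the weather is shared by the agents, so their errors do not average out, and existing analyses give no gain from collaboration. We determine the optimal regret without assuming any independence between agents. For every correlation matrix $\Gamma$, every $M\ge D$ and all sufficiently long horizons $T$, it is $\tilde\Theta(\Phi_D(\Gamma)\sqrt T)$, where $\Phi_D(\Gamma)$ is the amount of noise that $D$ common factors can explain. One algorithm attains this rate without knowing $\Gamma$. In particular, $M\ge D$ agents reach the full-information regret $\tilde O(\sqrt T)$ per agent under arbitrary dependence, whereas an agent alone pays $\tilde\Theta(\sqrt{DT})$. This gain requires interaction. When $M$ and $T$ are polynomial in $D$, it takes $\Theta(\log D/\log\log D)$ synchronizations, compared with $O(\log\log D)$ under independent noise.

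## I. Introduction

In a federated bandit problem, several agents choose actions for their own users and combine what they learn through a server. If their rewards are linear in a common parameter of dimension $D$, then $M$ agents can achieve total regret $\tilde O(\sqrt{DMT})$ in $T$ rounds [3], [4]. This is $\sqrt M$ times smaller than the regret of learning separately. The proofs obtain this factor by averaging noise that is independent across agents.

Often the context that determines the rewards is unobserved, and only its distribution is available. Kirschner and Krause [2] replace each feature vector by its expectation and treat the difference as additional noise. Lin and Moothedath [1] combine this transformation with the federated algorithm of [3], motivated by contexts that come from weather and stock market forecasts. However, the realized weather or market is the same for many agents. The additional noise is therefore correlated across agents, in a way that depends on the arms they pull.

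It is not clear that collaboration survives. Repeating a measurement at many agents no longer reduces its variance. Spreading the agents over different arms is also risky, because least squares can turn errors of size one at the sampled arms into an error of size $\sqrt D$ at another arm [6], [7]. Bounding the noise covariance by its largest eigenvalue in the existing proofs gives $\tilde O(M\sqrt{DT})$, which the agents already achieve without communicating.

We prove three results.

- We give an algorithm, Fed-PEAD, with regret $\tilde O((\Phi+\sqrt{MD})\sqrt T+MD)$. Here $\Phi\le M$ measures the dependence between agents and is unknown to the algorithm. Under arbitrary dependence, the leading term improves the bound above by a factor $\sqrt{\min\{M,D\}}$.
- We prove a matching lower bound for every correlation matrix when $M\ge D$.
- We show that allowing only $N$ synchronizations multiplies the worst-case regret by $D^{\Theta(1/N)}$, up to logarithmic factors, once $N$ exceeds a constant multiple of $\log\log T$.

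The main tool is an adaptive experimental design. In $O(\log D)$ steps, it turns estimators that are accurate on the arms they sample into one estimator that is accurate on every arm.

Section II reviews earlier work, and Section III states the model. Section IV contains the algorithm and its analysis. Section V gives the lower bounds and the synchronization trade-off, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Related Work

Distributed linear bandits with independent noise are studied in [4], [5]. Huang et al. [3] treat heterogeneous agents by phased elimination with a multi-agent G-optimal design. The closest work is [1], which extends their algorithm to unobserved contexts. Its model attaches one hidden context to each agent, while its analysis adds up the context errors as independent across pulls and across agents. We draw a fresh context in every round, as in [2], and drop independence across agents altogether. We keep the elimination framework of [1], [3], but replace the design and the estimator.

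Correlated observations within a round are understood in two other situations. When nothing is inferred about unsampled arms, they are covered by prediction with limited advice [8] and by covariance-dependent semi-bandit bounds [10], [11]. When the realized rewards are exactly linear in every round, cooperative adversarial methods apply [9]. In our model the rewards are linear only in expectation, so the data of each round come from a misspecified linear model. For a fixed misspecification, amplification by nearly $\sqrt D$ is unavoidable [6], [7]. Our upper bound shows that it can be avoided when the misspecification is random. Our synchronization lower bound uses a nested version of the nearly orthogonal arms in [6], [7]. Dependence over time, for a single learner, is studied in [12], [13].

Optimal design for independent errors goes back to Kiefer and Wolfowitz [14], and design for a known error covariance is studied in [15]. The agent weights in our design are a regularized form of Lewis weights [16]. With independent noise, $O(\log\log T)$ batches suffice for near-minimax regret [17], [18], and we adapt the phase schedule of those works. Trade-offs between rounds and instance-dependent speedup in best-arm identification appear in [19].

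## III. Notations and Problem Formulation

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $A^\dagger$ denotes the pseudo-inverse, and $\preceq$ the semidefinite order. Absolute constants are denoted by $C$ and may change between occurrences. For a confidence level $\delta\in(0,1)$, let $\Lambda=\log(4MKDT/\delta)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, with $\delta=1/T$ in statements about expected regret.

### B. Problem Formulation

There are $M$ agents, each with $K$ arms. In round $t$, nature draws a hidden context $c_t$, which may contain both shared and private components. The reward of arm $a$ for agent $i$ is

$$y_{i,t}(a)=\langle\theta,\phi_i(a,c_t)\rangle+\eta_{i,t},$$

where $\theta\in\mathbb R^D$ is unknown and $\eta_{i,t}$ is centered noise. Agent $i$ pulls one arm $a_{i,t}$ and sees only its reward. The model of [1], with a parameter $\theta_a\in\mathbb R^d$ for each arm, corresponds to $D=dK$.

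As in [1], [2], the algorithm uses the context distribution only through the mean features $\psi_{i,a}=\mathbb E\,\phi_i(a,c_t)$. Thus

$$y_{i,t}(a)=r_{i,a}+\xi_{i,t}(a),\qquad r_{i,a}=\langle\theta,\psi_{i,a}\rangle,\qquad \mathbb E\,\xi_{i,t}(a)=0. \tag{1}$$

We take (1) as the definition of an instance. Conversely, every such instance is a hidden-context model with one more coordinate, equal to $1$ in the parameter and to $\xi_{i,t}(a)$ in the feature.

**Assumption 1.** $|r_{i,a}|\le1$ for all $i,a$.

**Assumption 2.** The arrays $\xi_t=(\xi_{i,t}(a))_{i,a}$ are independent and identically distributed over $t$, and each entry is 1-subgaussian. The joint law of the entries is arbitrary and unknown.

Let $a_i^\star$ maximize $r_{i,a}$, and put $\Delta_{i,a}=r_{i,a_i^\star}-r_{i,a}$. The regret is

$$\mathrm{Reg}(T)=\sum_{i=1}^M\sum_{t=1}^T\Delta_{i,a_{i,t}}.$$

The server knows the mean features. A *synchronization* is one exchange of messages between the server and the agents. Between synchronizations, an agent may adapt to its own rewards but learns nothing about the rewards of others.

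We now define the measure of dependence. For an $M\times M$ covariance matrix $\Gamma$, let

$$\Phi_D(\Gamma)=\max\Big\{\sum_{i=1}^M\sqrt{Q_{ii}}\ :\ 0\preceq Q\preceq\Gamma,\ \operatorname{rank}Q\le D\Big\}. \tag{2}$$

This is the largest total standard deviation that can be attributed to $D$ common factors. For a joint action $\mathbf a=(a_1,\dots,a_M)$, let $\Gamma_{\mathbf a}$ be the covariance matrix of $(\xi_{i,t}(a_i))_{i\in[M]}$. Set

$$\Phi=\max_{\mathbf a}\Phi_D(\Gamma_{\mathbf a}).$$

All variances are at most one, so $\Phi\le M$. Appendix A shows that

$$\Phi_D(\Gamma)\le\sqrt{M\cdot(\text{sum of the $D$ largest eigenvalues of }\Gamma)}. \tag{3}$$

If $\Gamma$ has unit diagonal and rank $\rho$, then also

$$\Phi_D(\Gamma)\ge M\sqrt{\min\{1,D/\rho\}/3}. \tag{4}$$

## IV. The Proposed Algorithm and Guarantee

### A. Federated Phased Elimination with Adaptive Design (Fed-PEAD)

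Agent $i$ keeps an active set $\mathcal A_i$, initially $[K]$. A phase consists of $R$ steps. Each step begins with a pilot sample, from which the server learns which directions of $\theta$ that step measures poorly. The next step directs the agents to arms that depend on those directions.

A *design* $\pi=(\pi_i)_i$ assigns to each agent a distribution on $\mathcal A_i$. Define

$$V_i(\pi)=\sum_{a\in\mathcal A_i}\pi_i(a)\psi_{i,a}\psi_{i,a}^\top,\qquad W(H)=\sum_i\max_{a\in\mathcal A_i}\|\psi_{i,a}\|_{H^{-1}}.$$

Within a phase, we work in the span of all active features and replace $\theta$ by its projection. An agent whose active features are all zero plays any active arm and is ignored.

By the Kiefer–Wolfowitz theorem [14], each agent has a design $\pi_i^0$ such that

$$\psi_{i,a}\psi_{i,a}^\top\preceq D\,V_i(\pi^0)\qquad\text{for all }a\in\mathcal A_i. \tag{5}$$

A phase has parameters $(R,n)$ and uses

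$$L=\lceil16\Lambda\rceil,\qquad m_0=\lceil C_0\Lambda^2MD\rceil,\qquad m=\min\{n,m_0\},\qquad \epsilon=m_0/m,$$

where $C_0$ is an absolute constant fixed in Appendix B. The phase lasts $(L+2)Rn$ rounds. The algorithm stops when the horizon is reached.

**Algorithm 1: one phase of Fed-PEAD at agent $i$**

1. For $k=1,\dots,R$:
   - Receive $\bar\pi_i^k$. For $(L+2)n$ rounds, pull arms $a_{i,t}\sim\bar\pi_i^k$, drawn independently of everything else.
   - Form the local statistics $z_{i,t}=(V_i(\bar\pi^k)^\dagger)^{1/2}\psi_{i,a_{i,t}}\,y_{i,t}(a_{i,t})$.
   - Send the first $2m$ statistics, which form the pilot. Cut the last $Ln$ rounds into $L$ blocks of length $n$, and send the block averages $\bar z_i^{k,1},\dots,\bar z_i^{k,L}$.
2. Receive $F,\hat\theta^1,\dots,\hat\theta^L$, and set
$$\hat r_{i,a}=\operatorname{median}_{l}\langle\hat\theta^l,\psi_{i,a}\rangle,\qquad u_{i,a}=2\|\psi_{i,a}\|_{F^{-1}}/\sqrt n.$$
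3. Keep the arms $a\in\mathcal A_i$ with $\hat r_{i,a}+u_{i,a}\ge\max_{a'\in\mathcal A_i}(\hat r_{i,a'}-u_{i,a'})$.

**Algorithm 2: one phase of Fed-PEAD at the server**

1. Compute $\pi^0$, and set $H_0=\frac12\sum_iV_i(\pi^0)$.
2. For $k=1,\dots,R$:
   - Put $\lambda_k=3D^{k/R-1}$. Find a saddle point $(v^k,\pi^k)$, minimizing over $v\in(0,\infty)^M$ and maximizing over designs, of
   $$\mathcal L_k(v,\pi)=\sum_iv_i+\lambda_k\log\frac{\det\big(H_{k-1}+\sum_iV_i(\pi)/(\lambda_kv_i)\big)}{\det H_{k-1}}.$$
   - Send $\bar\pi^k=(\pi^0+\pi^k)/2$. Let $X_k$ be the vertical stack of the matrices $V_i(\bar\pi^k)^{1/2}$. Stack the agents' replies in the same way into vectors $z_t$ and $\bar z^{k,l}$.
   - From the pilot, compute
   $$\hat\Sigma_k=\frac1m\sum_{t=1}^m(z_{2t}-z_{2t-1})(z_{2t}-z_{2t-1})^\top+2\epsilon I,\qquad F_k=X_k^\top\hat\Sigma_k^{-1}X_k.$$
   - Set $s_k=\sum_i\sqrt{\operatorname{tr}(F_k^{-1}V_i(\bar\pi^k))}$ and $H_k=H_{k-1}+s_k^2F_k$.
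3. Broadcast $F=\sum_kF_k$ and $\hat\theta^l=F^{-1}\sum_kX_k^\top\hat\Sigma_k^{-1}\bar z^{k,l}$ for $l\in[L]$.

The saddle-point problem is convex–concave after a change of variables, and Appendix D shows that it has a solution. The server can reproduce the eliminations itself, so each step needs one synchronization.

**Theorem 1.** *Run Fed-PEAD with $R=\lceil\log_2 2D\rceil$ and with $n=2^p$ in phase $p=0,1,\dots$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C\log^{3/2}(2MD)\,\big(\Phi+\sqrt{MD}\big)\sqrt{T\Lambda}+C\Lambda^5MD.$$

*The algorithm uses $O(\log(2D)\log(2T))$ synchronizations and communicates $\tilde O(MD(M+D+K))$ scalars.*

By (3), the leading term takes the following forms, up to logarithmic factors. The same algorithm achieves all of them.

| Noise across agents | Leading term of the regret |
|---|---|
| Independent | $\sqrt{DMT}$ |
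| Independent groups of at most $B$ agents | $\sqrt{DMT}+\sqrt{\min\{M,DB\}\,MT}$ |
| Shared context with effect of variance at most $\sigma^2$, plus independent noise | $\sqrt{DMT}+\sigma M\sqrt T$ |
| Arbitrary | $\sqrt{DMT}+M\sqrt T$ |

For $D=dK$, the first row is the rate stated in [1], without its dependence on the smallest feature norm. The last row shows that dependence costs nothing in the leading term when $M\le D$.

### B. Regret Analysis

Condition on the history before step $k$. The vectors $z_t$ of this step are then independent and identically distributed, with mean $X_k\theta$. Let $\Sigma_k$ be their covariance. We first control the pilot.

**Lemma 2.** *For each completed step, with conditional probability at least $1-e^{-2\Lambda}$,*

$$\Sigma_k\preceq\hat\Sigma_k\preceq4(\Sigma_k+\epsilon I). \tag{6}$$

The proof is in Appendix B. The next lemma says that a step is accurate, on average, on the arms that it samples.

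**Lemma 3.** *If (6) holds, then $s_k\le2\Phi+2\sqrt{3\epsilon MD}$.*

The proof is in Appendix C. The central lemma passes from the sampled arms to all active arms. It is deterministic and holds whatever positive definite matrices $F_k$ the pilots return.

**Lemma 4.** *At the end of a phase,*

$$W(F)\le4D^{1/R}\big(R+\log(1+MD^2)\big)\max_ks_k.$$

The proof is in Appendix D. Together, these lemmas bound the gaps of the surviving arms.

**Lemma 5.** *Fix any sequence of phase parameters. With probability at least $1-\delta$, no arm $a_i^\star$ is ever eliminated, and after every completed phase with parameters $(R,n)$,*

$$\sum_i\max_{a\in\mathcal A_i}\Delta_{i,a}\le CD^{1/R}\big(R+\log(2MD)\big)\Big(\frac{\Phi+\sqrt{MD}}{\sqrt n}+\frac{\Lambda MD}{n}\Big). \tag{7}$$

*Proof.* Condition on the history before the phase and on all its pilots, and suppose that (6) holds in every step. The designs depend on the data of this phase only through the pilots. Hence $\hat\theta^1,\dots,\hat\theta^L$ are independent with mean $\theta$, and

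$$\operatorname{Cov}(\hat\theta^l)=\frac1nF^{-1}\Big(\sum_kX_k^\top\hat\Sigma_k^{-1}\Sigma_k\hat\Sigma_k^{-1}X_k\Big)F^{-1}\preceq\frac1nF^{-1}.$$

By Chebyshev's inequality, $|\langle\hat\theta^l,\psi_{i,a}\rangle-r_{i,a}|>u_{i,a}$ has probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-L/8}\le e^{-2\Lambda}$.

There are at most $T$ steps and $MKT$ triples of a phase, an agent and an arm. So, with probability at least $1-\delta$, (6) and $|\hat r_{i,a}-r_{i,a}|\le u_{i,a}$ hold throughout.

On this event, $a_i^\star$ passes every elimination test, and every surviving arm satisfies $\Delta_{i,a}\le2u_{i,a}+2u_{i,a_i^\star}$. The left side of (7) is therefore at most $8W(F)/\sqrt n$, where $W$ refers to the active sets before elimination. Now apply Lemmas 3 and 4 and use $\epsilon\le1+m_0/n$. ∎

*Proof of Theorem 1.* Our choice of $R$ gives $D^{1/R}\le2$. Phase $0$ costs at most $2M(L+2)R$. If it is completed, let $P$ be the last completed phase, so that $(L+2)R2^P\le T$. On the event of Lemma 5, the remaining regret is at most

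$$\sum_{p=0}^P(L+2)R\,2^{p+1}\cdot C\log(2MD)\Big(\frac{\Phi+\sqrt{MD}}{2^{p/2}}+\frac{\Lambda MD}{2^p}\Big) \tag{8}$$

$$\le C\log(2MD)\big(\Phi+\sqrt{MD}\big)\sqrt{LRT}+C\Lambda^5MD. \tag{9}$$

Expression (8) applies (7) to the arms played in phase $p+1$. Inequality (9) sums the geometric series and uses $L,R,P+1\le C\Lambda$. Substituting $L\le C\Lambda$ and $R\le C\log(2D)$ gives the regret bound.

There are $O(\log 2T)$ phases of $R$ steps each. Uploading the features takes $MKD$ scalars. A pilot statistic is specified by an arm index and one scalar. Each step, including any final broadcast, therefore takes $O(M(m_0+LD+K+D^2))$ scalars. ∎

## V. Lower Bounds and the Number of Synchronizations

### A. Optimality for Every Correlation Matrix

The term $\sqrt{DMT}$ is necessary already for $D$ orthogonal arms with independent noise [20, Theorem 15.2]. We now show that the other leading term is necessary. A *sign change* of $\Gamma$ is a matrix $S\Gamma S$ with $S$ diagonal and $S_{ii}=\pm1$. Sign changes preserve $\Phi_D$.

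**Theorem 6.** *Let $\Gamma\succeq0$ have diagonal entries at most one, and let $T\ge2\log(800M)$. For every algorithm there is a two-armed instance in which each $\Gamma_{\mathbf a}$ is a sign change of $\Gamma$ and*

$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac18\Phi_D(\Gamma)\sqrt T.$$

*This holds even if the noise law is known and all rewards of all arms are revealed to every agent.*

*Proof.* Let $Q$ attain the maximum in (2), and write $Q_{ij}=\langle x_i,x_j\rangle$ with $x_i\in\mathbb R^D$. Take independent $c_t\sim\mathcal N(0,I_D)$ and $\eta_t\sim\mathcal N(0,\Gamma-Q)$, and set

$$\psi_{i,\pm}=\pm x_i,\qquad y_{i,t}(\pm)=\pm\big(\langle x_i,\theta+c_t\rangle+\eta_{i,t}\big).$$

Draw $\theta\sim\mathcal N(0,I/T)$, and give the algorithm all the vectors $\theta+c_t$ and $\eta_t$, $t\le T$, in advance. The posterior mean $\bar\theta$ has law $\mathcal N(0,I/(2T))$. The Bayes regret is therefore at least

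$$T\sum_i\big(\mathbb E|\langle x_i,\theta\rangle|-\mathbb E|\langle x_i,\bar\theta\rangle|\big)=\sqrt{\tfrac2\pi}\big(1-\tfrac1{\sqrt2}\big)\Phi_D(\Gamma)\sqrt T\ge0.23\,\Phi_D(\Gamma)\sqrt T.$$

Assumption 1 fails with prior probability at most $2Me^{-T/2}\le1/400$. Since $\mathrm{Reg}(T)\le2T\sum_i|\langle x_i,\theta\rangle|$, the Cauchy–Schwarz inequality bounds the contribution of this event by $0.1\,\Phi_D(\Gamma)\sqrt T$. Hence some admissible $\theta$ has the claimed regret. ∎

**Corollary 7.** *Let $\Gamma$ be a correlation matrix, $D\le M$, $K\ge2$, and $T\ge\max\{MD,2\log(800M)\}$. Over the instances in which every $\Gamma_{\mathbf a}$ is dominated in the order $\preceq$ by a sign change of $\Gamma$, the minimax expected regret is $\tilde\Theta(\Phi_D(\Gamma)\sqrt T)$. Fed-PEAD attains it without knowing $\Gamma$.*

*Proof.* These instances have $\Phi\le\Phi_D(\Gamma)$. Moreover, $\sqrt{MD}\le\sqrt3\,\Phi_D(\Gamma)$ by (4), and $MD\le\sqrt{MDT}$. Apply Theorem 1 with $\delta=1/T$, and Theorem 6 with arms duplicated if $K>2$. ∎

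### B. The Number of Synchronizations

Fed-PEAD revises its design several times in each phase, whereas the algorithms of [1], [3] choose it once. The next theorem shows that repeated interaction is needed.

**Theorem 8.** *Consider algorithms with at most $N$ synchronizations.*

*(a) If $M\ge D\ge2$, $T\ge D^4$ and $N\ge C\log\log T$, then Fed-PEAD with a suitable schedule has expected regret $\tilde O(D^{24/N}M\sqrt T)$ on every instance.*

*(b) Let $T\ge D$ and $K=(8(N+1)MT)^{N+1}$, and suppose that*

$$\kappa:=\sqrt{\frac{\lfloor D^{1/(N+1)}\rfloor}{8\log K}}\ge2.$$

*Then every algorithm has expected regret at least $\kappa M\sqrt T/11$ on some instance. This holds even if each synchronization reveals the entire joint history to everyone, and synchronizations occur at arbitrary stopping times of that history.*

The proof is in Appendices E and F. In the instances of part (b), every agent on its own sees an ordinary linear bandit with standard Gaussian noise. Only the correlations between agents show where to sample next, and each synchronization reveals one more level of this information.

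Suppose that $D\le M\le D^{O(1)}$ and $D^4\le T\le D^{O(1)}$. Theorem 8 shows that $\Theta(\log D/\log\log D)$ synchronizations are necessary and sufficient for regret $\tilde O(M\sqrt T)$. With independent noise, one G-optimal design per phase is enough [3], so the phase lengths of Appendix E require only $O(\log\log D)$ synchronizations.

## VI. Conclusion

A shared hidden context limits the benefit of collaboration by an amount that $\Phi_D$ determines up to logarithmic factors. Even under arbitrary dependence, sufficiently many agents match the worst-case full-information rate, provided that they synchronize often enough.

Our results assume fixed mean features and contexts that are independent over rounds. The pilots disclose $\tilde O(MD)$ individual rewards per agent to the server, and we have not minimized this number. The constants in the exponents of Theorem 8 also remain to be matched.

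## Appendix

### A. Preliminaries

We use two standard tail bounds.

**Fact A.1** (from [21, Theorem 1.1]). *Let $Y_1,\dots,Y_m$ be independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $B$. Their average lies between $I/2$ and $2I$ with probability at least $1-2qe^{-m/(8B)}$.*

**Fact A.2** (from [22, Lemma 2.2]). *Let $x$ be uniform on the unit sphere of $\mathbb R^q$, and let $\Pi$ be a fixed orthogonal projection of rank $q'\ge1$. For $b\ge6$, we have $\mathbb P(\|\Pi x\|^2>bq'/q)\le e^{-b/4}$.*

*Proof of (3) and (4).* If $Q$ is feasible in (2), eigenvalue monotonicity bounds $\operatorname{tr}Q$ by the sum of the $D$ largest eigenvalues of $\Gamma$. The Cauchy–Schwarz inequality gives (3).

For (4), take $Q=\Gamma$ if $D\ge\rho$. Otherwise, write $\Gamma$ as the Gram matrix of unit vectors $\gamma_i\in\mathbb R^\rho$, and let $\Pi$ be a uniformly random projection of rank $D$. The Gram matrix of the vectors $\Pi\gamma_i$ is feasible. The variable $U=\|\Pi\gamma_i\|^2$ satisfies

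$$\mathbb EU=\frac D\rho,\qquad \mathbb EU^2=\frac{D(D+2)}{\rho(\rho+2)}\le3\Big(\frac D\rho\Big)^2.$$

By Hölder's inequality, $\mathbb E\sqrt U\ge(\mathbb EU)^{3/2}(\mathbb EU^2)^{-1/2}\ge\sqrt{D/(3\rho)}$. Summing over $i$ gives (4). ∎

### B. Proof of Lemma 2

Drop the index $k$, and put $\zeta_t=(z_{2t}-z_{2t-1})/\sqrt2$. Then $\mathbb E\zeta_t\zeta_t^\top=\Sigma$.

Since $\bar\pi\ge\pi^0/2$, (5) gives $\|z_{i,t}\|^2\le2D\,y_{i,t}(a_{i,t})^2$. Thus $\|\zeta_t\|^2\le4MDY^2$, where $Y$ is the largest absolute value of the $2M$ rewards involved. A union bound, which needs no independence, gives $\mathbb P(Y>1+x)\le4Me^{-x^2/2}$. Hence there is an absolute constant $C_1$ such that $b^2=C_1MD\Lambda$ satisfies

$$\mathbb P(\|\zeta_t\|>b)\le e^{-8\Lambda},\qquad \mathbb E\big[\|\zeta_t\|^2\,\mathbf 1\{\|\zeta_t\|>b\}\big]\le1.$$

Let $\zeta_t'=\zeta_t\mathbf 1\{\|\zeta_t\|\le b\}$, $\Sigma'=\mathbb E\zeta_t'\zeta_t'^\top$ and $S=\frac1m\sum_t\zeta_t'\zeta_t'^\top$. Then $\Sigma'\preceq\Sigma\preceq\Sigma'+I$. Take $C_0=64C_1$. We claim that, with probability at least $1-e^{-3\Lambda}$,

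$$\tfrac12(\Sigma'+\epsilon I)\preceq S+\epsilon I\preceq2(\Sigma'+\epsilon I). \tag{10}$$

If $\epsilon\ge b^2$, then both $S+\epsilon I$ and $\Sigma'+\epsilon I$ lie between $\epsilon I$ and $2\epsilon I$, and (10) holds. Otherwise, apply Fact A.1 to the matrices

$$(\Sigma'+\epsilon I)^{-1/2}(\zeta_t'\zeta_t'^\top+\epsilon I)(\Sigma'+\epsilon I)^{-1/2},$$

whose norms are at most $2b^2/\epsilon$. Since $m\epsilon=m_0$, the failure probability is at most $2MDe^{-m_0/(16b^2)}\le e^{-3\Lambda}$.

With probability at least $1-Te^{-8\Lambda}$, no vector is truncated, and then $\hat\Sigma=2(S+\epsilon I)$. Since $\epsilon\ge1$, (10) implies (6). ∎

### C. Proof of Lemma 3

Drop the indices $k$ and $t$. Write $\bar V_i=V_i(\bar\pi)$ and $\tilde\psi_{i,a}=(\bar V_i^\dagger)^{1/2}\psi_{i,a}$, so that

$$\sum_a\bar\pi_i(a)\tilde\psi_{i,a}\tilde\psi_{i,a}^\top\preceq I. \tag{11}$$

Let $\Omega=\Sigma+\epsilon I$ and $P=(X^\top\Omega^{-1}X)^{-1}$. By (6), $F_k^{-1}\preceq4P$. It therefore suffices to prove

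$$\sum_i\sqrt{\operatorname{tr}(P\bar V_i)}\le\Phi+\sqrt{3\epsilon MD}. \tag{12}$$

Let $g$ be an independent standard Gaussian vector, and define

$$e=z-X\theta+\sqrt\epsilon\,g,\qquad f=PX^\top\Omega^{-1}e.$$

Then $\operatorname{Cov}(e)=\Omega$, $\operatorname{Cov}(f)=P$ and $\mathbb E[(e-Xf)f^\top]=0$.

In the space $L^2$ of random variables, let $\Pi$ be the orthogonal projection onto the span of the coordinates of $f$. This span has dimension at most $D$. Applying $\Pi$ coordinatewise gives $\Pi e=Xf$. Thus the block $e_i$ of agent $i$ satisfies

$$\operatorname{tr}(P\bar V_i)=\mathbb E\|\Pi e_i\|^2. \tag{13}$$

Split $e=e'+e''$, where

$$e_i'=\mathbb E[e_i\mid\xi]=\sum_a\bar\pi_i(a)\tilde\psi_{i,a}\,\xi_i(a).$$

*(i) The context part.* By (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\Pi e_i'\|^2\le\sum_a\bar\pi_i(a)\,\mathbb E(\Pi\xi_i(a))^2\le\mathbb E(\Pi\xi_i(a_i))^2,$$

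where $a_i$ maximizes the last expression. The covariance matrix of $(\Pi\xi_i(a_i))_i$ has rank at most $D$ and is dominated by $\Gamma_{\mathbf a}$. Hence (2) gives $\sum_i(\mathbb E\|\Pi e_i'\|^2)^{1/2}\le\Phi$.

*(ii) The sampling part.* Given $\xi$, the blocks $e_i''$ are independent and centered, because the agents draw their arms independently. So $\operatorname{Cov}(e'')$ is block diagonal. By (11) and $\mathbb E\,y_i(a)^2\le2$, each block is at most $(2+\epsilon)I\preceq3\epsilon I$.

The matrix $\operatorname{Cov}(\Pi e'')$ has rank at most $D$ and is dominated by $\operatorname{Cov}(e'')$. Its trace is therefore at most $3\epsilon D$, and $\sum_i(\mathbb E\|\Pi e_i''\|^2)^{1/2}\le\sqrt{3\epsilon MD}$.

The triangle inequality, (13) and these two bounds give (12). ∎

### D. Proof of Lemma 4

Put $\beta=D^{1/R}$ and $J_k=s_k^2F_k$, so that $H_k=H_{k-1}+J_k$. The numbers $\sigma_{k,i}=\sqrt{\operatorname{tr}(J_k^{-1}V_i(\bar\pi^k))}$ satisfy $\sum_i\sigma_{k,i}=1$.

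*(i) The saddle point.* The function $\mathcal L_k$ is continuous and concave in $\pi$. Substitute $v_i=e^{x_i}$. By the Cauchy–Binet formula, the determinant in its numerator is a polynomial in the variables $e^{-x_i}$ with nonnegative coefficients. Its logarithm is therefore convex in $x$, and so is $\mathcal L_k$.

Moreover, $\max_\pi\mathcal L_k\to\infty$ when some $v_i$ tends to $0$ or $\infty$, because $V_i(\pi^0)\ne0$. The set of designs is compact. Sion's theorem [23] thus gives equality of the min–max and the max–min, and both outer extrema are attained. So a saddle point exists. Let $\varphi_k$ be its value.

Fix $k$, write $v=v^k$, and set

$$A_i=\frac{V_i(\pi^k)}{\lambda_kv_i},\qquad G_k=H_{k-1}+\sum_iA_i.$$

Stationarity in $v_i$ gives $v_i^2=\operatorname{tr}(G_k^{-1}V_i(\pi^k))$. Optimality in $\pi$ implies that $\pi_i^k$ is supported on the maximizers of $\|\psi_{i,a}\|_{G_k^{-1}}$. Hence

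$$v_i^2=\operatorname{tr}(G_k^{-1}V_i(\pi^k))=\max_{a\in\mathcal A_i}\|\psi_{i,a}\|^2_{G_k^{-1}}. \tag{14}$$

Applying $1-1/x\le\log x$ to the eigenvalues of $H_{k-1}^{-1}G_k$ gives

$$\sum_iv_i=\lambda_k\operatorname{tr}\big(G_k^{-1}(G_k-H_{k-1})\big)\le\lambda_k\log\frac{\det G_k}{\det H_{k-1}}.$$

Consequently,

$$W(G_k)=\sum_iv_i\le\varphi_k/2. \tag{15}$$

*(ii) The missing information is small.* The matrix $G_k$ describes the information that step $k$ aims for, and $H_k$ the information actually obtained. To compare them, let $Y_t=H_k+t\sum_iA_i$ for $t\in[0,1]$.

We have $Y_t\succeq J_k$, $Y_t\succeq tG_k$ and $V_i(\pi^k)\preceq2V_i(\bar\pi^k)$. Together with (14), these give

$$\operatorname{tr}(Y_t^{-1}A_i)\le\min\Big\{\frac{2\sigma_{k,i}^2}{\lambda_kv_i},\ \frac{v_i}{\lambda_kt}\Big\}\le\frac{\sqrt2\,\sigma_{k,i}}{\lambda_k\sqrt t},$$

where the last step bounds the minimum by the geometric mean. Integrating over $t$,

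$$\log\frac{\det Y_1}{\det H_k}=\int_0^1\sum_i\operatorname{tr}(Y_t^{-1}A_i)\,dt\le\frac3{\lambda_k}. \tag{16}$$

*(iii) The recursion.* Let $k<R$. For any design $\pi$, put $B=\sum_iV_i(\pi)/(\lambda_{k+1}v_i)$, still with $v=v^k$. Then

$$\log\frac{\det(H_k+B)}{\det H_k}\le\log\frac{\det(Y_1+B)}{\det Y_1}+\log\frac{\det Y_1}{\det H_k} \tag{17}$$

$$\le\operatorname{tr}(G_k^{-1}B)+\frac3{\lambda_k}\le\frac{\sum_iv_i}{\lambda_{k+1}}+\frac3{\lambda_k}. \tag{18}$$

Inequality (17) uses $Y_1\succeq H_k$. In (18) we use $\log(1+x)\le x$, the relation $Y_1\succeq G_k$ and (16), and then (14).

Since $\varphi_{k+1}\le\max_\pi\mathcal L_{k+1}(v^k,\pi)$ and $\lambda_{k+1}=\beta\lambda_k$, (15) yields

$$\varphi_{k+1}\le2\sum_iv_i+3\beta\le\varphi_k+3\beta.$$

To bound $\varphi_1$, evaluate $\mathcal L_1$ at $v_i=1/M$. By (5), $\sum_iV_i(\pi)\preceq2DH_0$ for every $\pi$. Since $\lambda_1=3\beta/D$,

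$$\varphi_1\le1+\lambda_1D\log(1+2MD/\lambda_1)\le1+3\beta\log(1+MD^2).$$

Therefore $\varphi_R\le3\beta\big(R+\log(1+MD^2)\big)$.

*(iv) The last step.* For $k=R$ we have $\lambda_R=3$. Then (16) and $Y_1\succeq H_R$ imply $Y_1\preceq eH_R$, and hence $G_R\preceq eH_R$.

Also, $\operatorname{tr}(J_1^{-1}H_0)\le\sum_i\sigma_{1,i}^2\le1$, so $H_0\preceq J_1$. It follows that

$$G_R\preceq2e\sum_kJ_k\preceq2e\,(\max_ks_k)^2F.$$

By (15), $W(F)\le\sqrt{2e}\,(\varphi_R/2)\max_ks_k$. Since $3\sqrt{2e}/2<4$, the lemma follows. ∎

### E. Proof of Theorem 8(a)

Take $\delta=1/T$, $q=2D^{36/N}$ and $x_j=q^{(3/2)^j}$. Let $j_0\ge0$ be the first index with $T/x_{j_0}\le D^2$, so that $j_0=O(\log\log T)$. Run phases $j=j_0,j_0-1,\dots,0$ with

$$n_j=\max\{D^2,\lceil T/x_j\rceil\},\qquad R_j=\lceil6\log D/\log x_j\rceil.$$

Afterwards, each agent plays any active arm. Including one initial broadcast, the number of synchronizations is at most

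$$1+\sum_jR_j\le\frac{18\log D}{\log q}+j_0+2\le\frac N2+j_0+2\le N.$$

Phase $j$ lasts $\tilde O(n_j)$ rounds, so the first phase costs $\tilde O(MD^2)\le\tilde O(M\sqrt T)$.

We have $\Phi\le M$, $D\le M$, $n_j\ge D^2$ and $D^{1/R_j}\le x_j^{1/6}$. By (7), the total gap after phase $j$ is therefore $\tilde O(x_j^{2/3}M/\sqrt T)$.

For $j\ge1$, the next phase has $n_{j-1}\le2Tx_j^{-2/3}$ and costs $\tilde O(M\sqrt T)$. The rounds after phase $0$ cost $\tilde O(q^{2/3}M\sqrt T)=\tilde O(D^{24/N}M\sqrt T)$. The failure event of Lemma 5 adds at most $2M$ to the expected regret. ∎

### F. Proof of Theorem 8(b)

*(i) The arms.* Put $b=8(N+1)MT$ and $w=\lfloor D^{1/(N+1)}\rfloor$. Consider the complete $b$-ary tree of depth $N+1$, which has $K$ leaves.

Assign to the root a subspace of $\mathbb R^D$ of dimension $w^{N+1}$. Assign to each child, independently, a uniformly random subspace of its parent's subspace, of dimension $w$ times smaller. Each leaf receives a line, and we identify the leaf with a random unit vector on that line. These vectors are the arms of every agent.

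For a leaf $s$, let $s_j$ be its ancestor at depth $j$. If the last common ancestor of $s$ and another leaf $x$ is $s_j$, let $p_s(x)$ be the projection of $x$ onto the subspace of $s_{j+1}$. Because $s$ lies in that subspace,

$$\langle s,p_s(x)\rangle=\langle s,x\rangle. \tag{19}$$

Given the subspace of $s_j$, the vector $x$ is uniform on its unit sphere and independent of the subspace of $s_{j+1}$. Fact A.2 gives $\mathbb P(\|p_s(x)\|>1/\kappa)\le K^{-2}$. There are fewer than $K^2$ ordered pairs, so we can fix a realization with

$$|\langle s,x\rangle|\le\|p_s(x)\|\le1/\kappa\qquad\text{for all }x\ne s. \tag{20}$$

*(ii) The instances.* For a leaf $s$ and $\Delta\in[0,1]$, define an instance $\mathcal I(s,\Delta)$ as follows. Draw independent $h_t\sim\mathcal N(\Delta s/\kappa,I)$ and $\eta_{i,t}\sim\mathcal N(0,1)$. Set $y_{i,t}(s)=\Delta+\eta_{i,t}$ and

$$y_{i,t}(x)=\kappa\langle h_t,p_s(x)\rangle+\sqrt{1-\kappa^2\|p_s(x)\|^2}\;\eta_{i,t}\qquad(x\ne s).$$

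By (19) and (20), every reward $y_{i,t}(x)$ has law $\mathcal N(\Delta\langle s,x\rangle,1)$. So Assumptions 1 and 2 hold with $\theta=\Delta s$.

*(iii) One level per synchronization.* Let $s$ be uniform, run the algorithm on $\mathcal I(s,0)$, and condition on its internal randomness. For $j=0,\dots,N$, call the period after the $j$-th synchronization and before the next one *epoch $j$*.

Let $E_j$ be the event that, in epoch $j$, some agent pulls a leaf in the subtree of $s_{j+1}$. Let $O_j$ be the event that epoch $j$ is reached and none of $E_0,\dots,E_{j-1}$ occurs. We claim that

$$\mathbb P(E_j\cap O_j)\le MT/b. \tag{21}$$

On $O_j$, no leaf in the subtree of $s_j$ is pulled before epoch $j$. For every leaf $x$ outside this subtree, $p_s(x)$ depends on $s$ only through $s_j$. Thus, for fixed values of all $h_t$ and $\eta_{i,t}$, the event $O_j$ depends on $s$ only through $s_j$. On $O_j$, the same is true of the joint history $\mathcal H$ at the start of epoch $j$. Since $\Delta=0$, the variables $h_t$ and $\eta_{i,t}$ are independent of $s$. Consequently, given $O_j$, $\mathcal H$ and $s_j$, the node $s_{j+1}$ is uniform among the $b$ children of $s_j$.

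Now let epoch $j$ continue to the horizon without another synchronization. This can only enlarge $E_j$. The rewards of a fixed agent in this epoch are independent $\mathcal N(0,1)$ variables, whatever it pulls and whatever $s$ and $\mathcal H$ are. Its pulls are functions of $\mathcal H$ and these rewards, so they are conditionally independent of $s_{j+1}$. They meet the subtrees of at most $T$ children of $s_j$. A union bound over the agents proves (21).

Pulling $s$ in epoch $j$ implies $E_j$. Summing (21) over $j$ shows that $s$ is pulled with probability at most $(N+1)MT/b=1/8$. After averaging over the internal randomness, we can fix a leaf $s$ for which this bound holds under $\mathcal I(s,0)$.

*(iv) Adding the signal.* Let $\Delta=\kappa/(4\sqrt T)$, which is at most one because $T\ge D$. The laws of $(h_t)_{t\le T}$ in $\mathcal I(s,\Delta)$ and $\mathcal I(s,0)$ have relative entropy $T\Delta^2/(2\kappa^2)=1/32$. By Pinsker's inequality, they can be coupled to agree with probability at least $7/8$.

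Use the same $\eta_{i,t}$ and the same internal randomness in both runs. The rewards of all arms other than $s$ are the same functions of these variables in the two instances. Hence, with probability at least $3/4$, the runs coincide and never pull $s$.

On this event, (20) and $\kappa\ge2$ show that every pull in $\mathcal I(s,\Delta)$ has gap at least $\Delta/2$. Therefore

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac34\cdot\frac{MT\Delta}2=\frac3{32}\,\kappa M\sqrt T\ge\frac{\kappa M\sqrt T}{11}.\qquad∎$$
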